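\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
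\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The $\ell_0$ Bregman gradient method stops at\\ the Donoho--Tanner threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Pan and Yan for sparse probability measures first solves a convex problem and then permanently deletes small entries by $\ell_0$-regularized Bregman steps. We ask whether the second phase lowers the number of noiseless measurements needed for recovery, and show that it does not. For a dictionary in convex position, all $k$-sparse measures are recovered exactly when the convex phase already recovers them. For Gaussian matrices, the phase transition is the Donoho--Tanner curve. Below this curve, the error stays above a constant for every regularization parameter. Under every adaptive choice of the parameter, a true atom is lost within the first $e^{O(\sqrt{\log n})}$ deletions. In contrast, one step that lets discarded atoms return moves the threshold strictly below the curve, by an amount that does not depend on the weights of the measure.
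\end{abstract}

\section{Introduction}

We study the recovery of a $k$-sparse vector $\bx^*$ in the simplex $\Delta=\{\bx\in\R^n:\1^\top\bx=1,\ \bx\ge0\}$ from $\bb=\A\bx^*$, where $\A\in\R^{m\times n}$, through the problem
\begin{equation}\label{opt}
\min_{\bx\in\Delta}\ f(\bx)+\lambda\|\bx\|_0,\qquad f(\bx)=\tfrac12\|\A\bx-\bb\|^2.
\end{equation}
Pan and Yan \cite{PY} solve \eqref{opt} in two phases. An accelerated Bregman method (ABPG-g) first minimizes $f$ over $\Delta$ to high accuracy. Bregman proximal gradient (BPG) steps with the $\ell_0$ term follow. Each of them deletes some of the smallest entries, and a deleted entry never returns. They prove convergence to a local minimizer and observe good recovery for Gaussian matrices. They leave adaptive choices of $\lambda$ and the reintroduction of deleted entries for future work.

The simplex constraint can identify a sparse vector without any penalty. Donoho and Tanner \cite{DT1,DT2} related this to neighborly polytopes and found the threshold for Gaussian matrices. If $k/n\to\rho$ and $m/n\to\delta$, then with high probability $\bx^*$ is the only solution of $\A\bx=\bb$ in $\Delta$ when $\delta>\psi(\rho)$, and it is not when $\delta<\psi(\rho)$. In the form given in \cite{Sto,ALMT},
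\begin{equation}\label{psi}
\psi(\rho)=\min_{\kappa\in\R}\left\{\rho(1+\kappa^2)+(1-\rho)\E(g-\kappa)_+^2\right\}\in(\rho,1),\qquad g\sim N(0,1).
\end{equation}
On the other hand, $\bx^*$ is the sparsest solution as soon as $\delta>\rho$, and it is then the global minimizer of \eqref{opt} for small $\lambda$. This suggests a question about the two phases: \emph{how much of the range $\rho<\delta<\psi(\rho)$ does the $\ell_0$ phase add to its own initialization?}

Existing results do not address this range. The guarantees for thresholded convex estimators \cite{SZ,SH,LRS,NT} and for sparse projections onto the simplex \cite{KBCK} use restricted isometry or eigenvalue conditions, or ask for $m\ge Ck\log(n/k)$ with a large constant. Magnitude pruning in linear models was analyzed in \cite{EKT} under conditions on the design. Recent work on sparse Bregman steps treats the subproblem for other divergences \cite{Noa} and the convergence of related algorithms \cite{CHLY}.

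Some other methods do pass the Donoho--Tanner curve. The closest result is due to Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH}, who proved a strict gain for a two-step reweighted $\ell_1$ method on signed vectors. They assume random amplitudes whose density, or one of its derivatives, is nonzero at the origin, and their gain depends on this density. State evolution combined with computed minimax risks also predicts small gains for nonconvex shrinkage \cite{DJM}.

This paper shows that the $\ell_0$ phase adds none of the range. We analyze the actual iteration, with one gradient step between deletions, started from an accurate initialization.
\begin{itemize}
\item The initialization converges to the maximum-entropy solution (Theorem~\ref{thm:init}). From there, recovery of all $k$-sparse measures is equivalent to neighborliness (Theorem~\ref{thm:any}).
\item For Gaussian matrices with $\delta<\psi(\rho)$, all iterates stay at a constant $\ell_1$ distance from $\bx^*$, simultaneously for all step sizes and all $\lambda$ (Theorem~\ref{thm:fixed}). Exact recovery remains impossible if both change at every iteration, even with knowledge of $\bx^*$ (Theorem~\ref{thm:adaptive}).
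\item If the small entries are penalized once rather than deleted, every sparse measure is recovered strictly below the curve, with no assumption on its weights (Theorem~\ref{thm:return}).
\end{itemize}
So, of the two extensions suggested in \cite{PY}, only reintroduction can move the threshold. To our knowledge, these results give the first recovery threshold for this algorithm, and the first proof of exact recovery below \eqref{psi} in polynomial time that is uniform over the weights.

\textbf{Notation.} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The columns of $\A$ are $\ba_i$, and $\bar\ba_i=\ba_i-\bb$. We write $S=\supp(\bx^*)$, $P=\{\bx\in\Delta:\A\bx=\bb\}$, and $x(I)=\sum_{i\in I}x_i$. The Bregman divergence of $h(\bx)=\sum_ix_i\log x_i$ is the KL divergence $D_h$. The maximum-entropy solution is $\hat\bx=\arg\min_Ph$. As in \cite{PY}, $L=\max_{i,l}|(\A^\top\A)_{il}|=\max_i\|\ba_i\|^2$. The standard normal upper tail is $Q$, and $\bg$ is a standard normal vector.

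\section{The Algorithm and Its Initialization}

Subsection~\ref{sec:run} recalls the iteration and writes it in dual form. Subsection~\ref{sec:init} identifies its starting point, and Subsection~\ref{sec:any} answers the question for uniform recovery.

\subsection{Introduction to the $\ell_0$ Bregman step}\label{sec:run}

Given $\bx^j\in\Delta$ and $0<\alpha_j\le1/L$, the BPG step computes $\by^{j+1}\in\Delta$ by
\begin{equation}\label{bpg}
y_i^{j+1}\propto x_i^j\exp(-\alpha_j\ip{\ba_i}{\br^j}),\qquad \br^j=\A\bx^j-\bb.
\end{equation}
The $\ell_0$ subproblem with parameter $\lambda_j$ is solved by deleting some of the smallest entries of $\by^{j+1}$ and renormalizing. With $\tau_j=1-e^{-\alpha_j\lambda_j}$, Theorems 1 and 2 of \cite{PY} give
\begin{equation}\label{floor}
y_i^{j+1}<\tau_j\ \text{ if $i$ is deleted},\qquad x_i^{j+1}\ge\tau_j\ \text{ if $i$ is kept}.
\end{equation}

\begin{definition}
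A \emph{run} is a sequence $\{\bx^j\}$ in which $\bx^{j+1}$ is obtained from \eqref{bpg} by deleting any number, possibly zero, of the smallest entries and renormalizing. The step sizes and the numbers of deleted entries may depend on $\A$ and $\bx^*$. A run is \emph{monotone} if \eqref{floor} holds for a nonincreasing sequence $\{\tau_j\}$.
\end{definition}

The algorithm in \cite{PY} has constant $\alpha$ and $\lambda$, so it produces a monotone run. Every adaptive rule for $\lambda$ produces a run.

For a given run, let $I_j=\supp(\bx^j)$ and
\[
\Phi_I(\bd)=\log\sum_{i\in I}x_i^0e^{\ip{\bar\ba_i}{\bd}},\qquad \bd^0=0,\qquad \bd^{j+1}=\bd^j-\alpha_j\br^j.
\]
By induction, $x_i^j=x_i^0\exp(\ip{\bar\ba_i}{\bd^j}-\Phi_{I_j}(\bd^j))$ for $i\in I_j$, and $\by^{j+1}$ has the same form with $\bd^{j+1}$ in place of $\bd^j$. In particular, $\br^j=\nabla\Phi_{I_j}(\bd^j)$. The Hessian of $\Phi_I$ is a covariance matrix of the columns, so it lies between $0$ and $L\Id$. Therefore
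\begin{equation}\label{descent}
\Phi_{I_{j+1}}(\bd^{j+1})\le\Phi_{I_j}(\bd^{j+1})\le\Phi_{I_j}(\bd^j)-\tfrac{\alpha_j}{2}\|\br^j\|^2\le0.
\end{equation}
If $\bz\in P$ and $\supp(\bz)\subseteq I_j$, then $D_h(\bz,\bx^j)=D_h(\bz,\bx^0)+\Phi_{I_j}(\bd^j)$, and likewise for $\by^{j+1}$. Hence
\begin{equation}\label{fejer}
D_h(\bz,\by^{j+1})\le D_h(\bz,\bx^j)\le D_h(\bz,\bx^0).
\end{equation}

\subsection{The limit of the initialization phase}\label{sec:init}

ABPG-g \cite{HRX} with exponent $2$ starts from $\bx^0=\bz^0=\1/n$ and $\theta_0=1$. It sets $\by^j=(1-\theta_j)\bx^j+\theta_j\bz^j$ and, with $\ell_j$ the linearization of $f$ at $\by^j$,
\[
\bz^{j+1}=\arg\min_{\bz\in\Delta}\{\ell_j(\bz)+G_j\theta_jLD_h(\bz,\bz^j)\},\qquad \bx^{j+1}=(1-\theta_j)\bx^j+\theta_j\bz^{j+1}.
\]
Here $(1-\theta_j)/(G_j\theta_j^2)=1/(G_{j-1}\theta_{j-1}^2)$ for $j\ge1$, and the gain $G_j$ is increased geometrically until
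\begin{equation}\label{test}
f(\bx^{j+1})\le\ell_j(\bx^{j+1})+G_j\theta_j^2LD_h(\bz^{j+1},\bz^j).
\end{equation}
When $P$ has more than one point, we need to know which one is selected. Unaccelerated BPG selects $\hat\bx$ \cite{GLSS}, and acceleration does not change this.

\begin{theorem}\label{thm:init}
For every $\A$ and $\bx^*$, the iterates $\bx^j$ of ABPG-g converge to $\hat\bx$.
\end{theorem}

\begin{proof}
We have $f(\bx)-\ell_j(\bx)=\frac12\|\A(\bx-\by^j)\|^2\le\frac L2\|\bx-\by^j\|_1^2$. By Pinsker's inequality, \eqref{test} holds whenever $G_j\ge1$, so the gains are bounded.

Let $\bv=(1-\theta_j)\bx^j+\theta_j\bx^*$. Since $\bv-\by^j=\theta_j(\bx^*-\bz^j)$, we have $\ell_j(\bv)\le(1-\theta_j)f(\bx^j)-\theta_j^2f(\bz^j)$. Inequality \eqref{test} and the three-point inequality for $\bz^{j+1}$ then give
\[
\frac{f(\bx^{j+1})}{G_j\theta_j^2}+LD_h(\bx^*,\bz^{j+1})+\frac{f(\bz^j)}{G_j}\le\frac{(1-\theta_j)f(\bx^j)}{G_j\theta_j^2}+LD_h(\bx^*,\bz^j).
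\]
Summing yields $\sum_jf(\bz^j)/G_j\le L\log n$, so $\A\bz^j\to\bb$.

Since $z_i^j\propto e^{\ip{\ba_i}{\bw}}$ for some $\bw$, the point $\bz^j$ minimizes $h$ over $\{\bx\in\Delta:\A\bx=\A\bz^j\}$. By Hoffman's error bound \cite{Hof}, the distance from $\hat\bx$ to this set tends to zero. Every limit point of $\{\bz^j\}$ therefore minimizes $h$ over $P$, and $\bz^j\to\hat\bx$.

Finally, $\prod_{l=1}^j(1-\theta_l)=G_j\theta_j^2/G_0$. If $\sum_j\theta_j$ were finite, the left side would have a positive limit and the right side would tend to zero. Thus $\sum_j\theta_j=\infty$, and the averages $\bx^j$ also converge to $\hat\bx$.
\end{proof}

From now on, $\bx^j$ and $\by^j$ refer to a run, and $\bx^0$ is the output of the initialization.

\subsection{Recovery analysis for a general matrix}\label{sec:any}

Call a set $S$ \emph{identifiable} if there is no nonzero $\be$ with $\A\be=0$, $\1^\top\be=0$ and $\be_{S^c}\ge0$. For a measure with support $S$, this is equivalent to $P=\{\bx^*\}$. Identifiability of all sets of size at most $k$ is the $k$-neighborliness of the convex hull of the columns \cite{DT1}.

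\begin{theorem}\label{thm:any}
\begin{enumerate}[i)]
\item If $S$ is identifiable, then the algorithm with constant $\alpha$ and $0<\tau<\min_{i\in S}x_i^*$ converges to $\bx^*$ from every $\bx^0$ close enough to $\hat\bx=\bx^*$.
\item Suppose that the columns are distinct vertices of their convex hull, and that some set of size at most $k$ is not identifiable. Then there is $\bx^*$ with $\|\bx^*\|_0\le k$ such that no run started close enough to $\hat\bx$ converges to $\bx^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) By \eqref{fejer} with $\bz=\bx^*$, the entries in $S$ stay above $\tau$ and are never deleted. Hence $\Phi_{I_j}(\bd^j)\ge-D_h(\bx^*,\bx^0)$, and \eqref{descent} gives $\br^j\to0$. As $P=\{\bx^*\}$, we get $\bx^j\to\bx^*$.

ii) Take a minimal set $S$ of size at most $k$ that is not identifiable, and let $\be$ be a witness. Singletons are identifiable, so $|S|\ge2$. Minimality gives $e_i<0$ for every $i\in S$. Fix $i_0\in S$, let $S_0=S\setminus\{i_0\}$, and let $\bu$ be uniform on $S_0$. Let $\bx^*$ equal $(1-\varepsilon)\bu$ on $S_0$ and $\varepsilon$ at $i_0$. The polyhedron
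\[
V=\{\bv:\A\bv=\ba_{i_0}-\A\bu,\ \1^\top\bv=0,\ \bv_{S_0^c}\ge0\}
\]
is bounded because $S_0$ is identifiable. Thus $P=\bu+\varepsilon V$ for small $\varepsilon$. Uniformly on $V$,
\[
h(\bu+\varepsilon\bv)=h(\bu)-\varepsilon\log(1/\varepsilon)\,v(S_0^c)+\varepsilon\Gamma(\bv)+O(\varepsilon^2),
\]
where $\Gamma$ is continuous and does not depend on $\varepsilon$.

Write $\hat\bx=\bu+\varepsilon\hat\bv_\varepsilon$, and let $\varepsilon\to0$ along a sequence on which $\hat\bv_\varepsilon\to\bv$. The expansion shows that $\bv$ maximizes $v(S_0^c)$ over $V$. This forces $v_{i_0}=0$, since otherwise we could move in the direction $\be$, for which $e(S_0^c)=-e(S_0)>0$. For $\bz=\bu+\varepsilon\bv$, the Pythagorean inequality \cite{Csi} and the expansion give
\[
D_h(\bz,\hat\bx)\le h(\bz)-h(\hat\bx)\le\varepsilon(\Gamma(\bv)-\Gamma(\hat\bv_\varepsilon))+O(\varepsilon^2)=o(\varepsilon).
\]
The same bound holds for $D_h(\bz,\bx^0)$ if $\bx^0$ is close enough to $\hat\bx$.

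While $\supp(\bz)\subseteq I_j$, inequality \eqref{fejer} bounds each nonnegative term $z_i\log(z_i/y_i)-z_i+y_i$ by $o(\varepsilon)$, for $\by=\bx^j$ and $\by=\by^{j+1}$. So the entry $i_0$ is $o(\varepsilon)$, whereas the entries in $\supp(\bz)$ are at least a constant multiple of $\varepsilon$. Therefore $i_0$ is deleted no later than any element of $\supp(\bz)$. It follows that $x_{i_0}^j\le\varepsilon/2$ for all $j$, although $x_{i_0}^*=\varepsilon$.
\end{proof}

\section{Recovery Analysis for Gaussian Matrices}

Theorem~\ref{thm:any} chooses the measure after the matrix and gives it a very small atom. We now fix the measure in advance. This section works under the following assumption, where $X_i=nx_i^*$.

\begin{assumption}\label{ass}
The entries of $\A$ are independent $N(0,1)$, $k/n\to\rho\in(0,1)$, and $m/n\to\delta\in(0,\psi(\rho))$. The vectors $\bx^*$ are deterministic and $\max_iX_i\le\log n$ for large $n$. The empirical law of $(X_i)_{i\in S}$ converges, together with its second moment, to a law $\pi$ on $(0,\infty)$ with finite second moment.
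\end{assumption}

This covers equal weights and, after conditioning, the normalized half-normal weights in \cite{PY}. Positive constants $c,C$ depend only on $\rho,\delta,\pi$ and may change between lines. The symbol $\Lambda$ stands for $e^{C\sqrt{\log n}}=n^{o(1)}$ with such a constant, and $n$ is large.

We use Gordon's inequalities \cite{Gor1,Gor2}. Let $T$ be a compact set of unit vectors and $\omega(T)=\E\max_{\be\in T}\ip{\bg}{\be}$. Each of the following holds with probability at least $1-e^{-u^2/2}$:
\begin{equation}\label{gordon}
\min_{\be\in T}\|\A\be\|\ge\sqrt{m-1}-\omega(T)-u,\qquad
\min_{\|\bw\|=1}\max_{\be\in T}\ip{\bw}{\A\be}\ge\omega(T)-\sqrt m-u.
\end{equation}

\subsection{Curvature of the dual problem}

Define
\[
Z_I(\bw)=\frac1n\sum_{i\in I}e^{\ip{\ba_i}{\bw}},\qquad \Psi_I(\bw)=\log Z_I(\bw)-\ip{\bb}{\bw},\qquad K_I=\{\bw:\Psi_I(\bw)\le1\}.
\]
Let $\bp_I(\bw)$ be the probability vector on $I$ proportional to $e^{\ip{\ba_i}{\bw}}$, so that $\nabla\Psi_I=\A\bp_I-\bb$. We omit $I$ when it is $[n]=\{1,\dots,n\}$. A similar curvature estimate for logistic regression appears in \cite{SCC}.

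\begin{lemma}\label{lem:curv}
There are constants $0<\eta<(1-\rho)/4$ and $\mu>0$ such that, with probability at least $1-e^{-cn}$, we have $\|\A\|\le3\sqrt n$, $\|\bb\|\le C$, and the following statements for all $I$ with $|I^c|\le\eta n$.
\begin{enumerate}[i)]
\item $\Psi_I(\bw)\ge c\|\bw\|-C$ for all $\bw$.
\item On $K_I$, we have $\|\bw\|\le C$, $c\le Z_I\le C$ and $\nabla^2\Psi_I\succeq2\mu\Id$. At most $\eta n/4$ of the entries of $\bp_I(\bw)$ in $I$ are smaller than $2\mu/n$.
\item The minimizer $\hat\bw$ of $\Psi$ satisfies $\bp(\hat\bw)=\hat\bx$ and $c\le\|\hat\bw\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\|\A\|$ is standard \cite{DS}, and $\|\bx^*\|\le C/\sqrt n$ then bounds $\bb$.

i) Choose $\varepsilon>0$ so that $S'=\{i:X_i\ge\varepsilon\}$ satisfies $|S'|/n\to\rho'$ with $\psi(\rho')>\delta$. Let
\[
T=\{\be:\|\be\|=1,\ \1^\top\be=0,\ \|\be\|_\infty\le M/\sqrt n,\ e_i\ge0\text{ for }i\notin S'\}.
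\]
Let $\bv$ have entries $g_i-\kappa$ on $S'$ and $(g_i-\kappa)_+$ elsewhere, truncated to $[-M',M']$, where $\kappa$ is chosen so that $\1^\top\bv=0$. Then $\ip{\bg}{\bv}=\ip{\bg-\kappa\1}{\bv}\ge\|\bv\|^2$. Without truncation, the zero-sum condition becomes the optimality condition in \eqref{psi} as $n\to\infty$. By the law of large numbers, $\|\bv\|^2/n$ therefore has a limit in probability, and this limit tends to $\psi(\rho')$ as $M'\to\infty$. Hence $\omega(T)\ge\sqrt m+c\sqrt n$ for a large constant $M$.

By \eqref{gordon}, every unit vector $\bw$ has some $\be\in T$ with $\ip{\bw}{\A\be}\ge c\sqrt n$. The vector $\bz=\bx^*+\varepsilon\be/(M\sqrt n)$ lies in $\Delta$. It satisfies $z_i\le x_i^*+\varepsilon/n$ and $\ip{\bw}{\A\bz-\bb}\ge2c_1$ for a constant $c_1>0$. Let $\bz'$ be the normalized restriction of $\bz$ to $I$. The $X_i^2$ are uniformly integrable, so $\|\A(\bz'-\bz)\|\le c_1$ if $\eta$ is small. Jensen's inequality gives, for $t\ge0$,
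\[
\Psi_I(t\bw)\ge t\ip{\bw}{\A\bz'-\bb}-D_h(\bz',\1/n)\ge c_1t-\log(n\|\bz'\|^2)\ge c_1t-C.
\]

ii) Part i) bounds $\|\bw\|$. The upper bound on $Z_I$ follows from $\Psi_I\le1$, and the lower bound from Jensen's inequality. Since $\|\A^\top\bw\|^2\le Cn$, we have $|\ip{\ba_i}{\bw}|\le C/\sqrt\eta$ outside a set of at most $\eta n/4$ indices. So the entries $p_i$ of $\bp_I(\bw)$ are at least $c/n$ on the set $J$ of remaining indices in $I$. For a unit vector $\bv$,
\[
\bv^\top\nabla^2\Psi_I(\bw)\bv=\min_\nu\sum_{i\in I}p_i(\ip{\ba_i}{\bv}-\nu)^2\ge\frac cn\min_\nu\|\A_J^\top\bv-\nu\1\|^2.
\]
For fixed $J$, the last minimum is at least the squared smallest singular value of a $(|J|-1)\times m$ Gaussian matrix. As $\delta<1$, it is at least $(1-\sqrt\delta)^2n/4$ except with probability $e^{-c_2n}$, where $c_2$ does not depend on small $\eta$ \cite{DS}. A union bound over $|J^c|\le2\eta n$ applies when $\eta$ is small.

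iii) The minimizer exists by i), and it lies in $K$ because $\Psi(\hat\bw)\le\Psi(0)=0$. The equation $\A\bp(\hat\bw)=\bb$ shows that $\bp(\hat\bw)=\hat\bx$. Suppose that $s=\|\hat\bw\|\le1$. As above, $|\log Z(\hat\bw)|\le Cs$, and $|\ip{\ba_i}{\hat\bw}|\le Cs$ outside a set $J$ with $|J|\le\eta n$. So $|\hat x_i-1/n|\le Cs/n$ for $i\notin J$. With $\be=\bx^*-\1/n$, the vector $\A\be=\A(\hat\bx-\1/n)$ is then within $Cs$ of the range of $\A_J$. For fixed $J$, the square of this distance has the law $\|\be_{J^c}\|^2\chi^2_{m-|J|}$, and $\|\be_{J^c}\|^2\ge(1-\rho)/(2n)$. For small $\eta$, a union bound shows that all these distances are at least $c$. Thus $s\ge c$.
\end{proof}

Call a run \emph{accurate} if $|\log(x_i^0/\hat x_i)|\le n^{-2}$ for all $i$. On the event of Lemma~\ref{lem:curv}, $\hat\bx$ is positive, so by Theorem~\ref{thm:init} this holds once the initialization has run long enough. For an accurate run, $\Phi_I(\bd)=\Psi_I(\hat\bw+\bd)-\Psi(\hat\bw)+O(n^{-2})$, and the corresponding probability vectors agree within a factor of $2$. We obtain two facts.
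\begin{enumerate}[(F1)]
\item If $|I_j^c|\le\eta n$, then $\mu\Id\preceq\nabla^2\Phi_{I_j}\preceq L\Id$ on the convex set $\{\Phi_{I_j}\le1/2\}$. This set contains $0$, $\bd^j$ and $\bd^{j+1}$. The gradient step is Lipschitz on it with constant $1-\alpha_j\mu$.
\item If $|I_j^c|\le\eta n$, then each of $\bx^j$ and $\by^{j+1}$ has at most $\eta n/4$ entries in $I_j$ below $\mu/n$. In particular, $\|\bx^j-\bx^*\|_1\ge x^j(S^c)\ge c$.
\end{enumerate}

\subsection{The smallest entries of the starting point}

We next show that true atoms occur among the smallest entries of $\hat\bx$. We use the leave-one-out method of El Karoui et al.\ \cite{EBBLY,ElK}.

For $E\subseteq[n]$ with $|E|\le2$, put $\bb^E=\sum_{l\notin E}x_l^*\ba_l$. Let $\bw^E$ minimize $\Psi^E=\log Z_{E^c}-\ip{\bb^E}{\cdot}$, and let it be a fixed unit vector if there is no unique nonzero minimizer. We write $\bw^i$ and $\bw^{il}$ when $E=\{i\}$ and $E=\{i,l\}$, and set
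\[
g_i=\ip{\ba_i}{\bw^i}/\|\bw^i\|,\quad \HH_i=\nabla^2\Psi^i(\bw^i),\quad \hat\HH=\nabla^2\Psi(\hat\bw),\quad s=\|\hat\bw\|,\quad \hat X_i=n\hat x_i.
\]
Both $\bw^i$ and $\HH_i$ are independent of $\ba_i$. In particular, each $g_i$ is standard normal.

One Taylor estimate will be used twice. Let $\bbe_l=\ba_l-\bb'$ with $\|\bb'\|\le C$. Suppose that $0\le q_l\le\Lambda/n$ and $|\ip{\bbe_l}{\bd}|\le\epsilon$ for $l\in I$, and that $|q(I)-1|\le\epsilon=o(1)$. Then
\begin{equation}\label{taylor}
\frac{\sum_{l\in I}q_le^{\ip{\bbe_l}{\bd}}\bbe_l}{\sum_{l\in I}q_le^{\ip{\bbe_l}{\bd}}}
=(1+O(\epsilon))\sum_{l\in I}q_l(1+\ip{\bbe_l}{\bd})\bbe_l+O(\Lambda\epsilon^2).
\end{equation}
Indeed, the matrix with columns $\bbe_l$ has norm at most $C\sqrt n$, and $\|\bq\|\le\Lambda/\sqrt n$.

\begin{lemma}\label{lem:loo}
With probability $1-O(n^{-10})$, the following hold for all $i$ and $l\ne i$.
\begin{enumerate}[i)]
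\item $\hat X_i\le\Lambda$, and $|\log\hat X_i+\vartheta_i\hat X_i-sg_i-\vartheta_iX_i|\le C$ for some $\vartheta_i\in[0,C]$.
\item $\mu\Id\preceq\HH_i\preceq L\Id$ and $\|\hat\HH-\HH_i-\hat x_i\ba_i\ba_i^\top\|\le\Lambda/\sqrt n$.
\item $|\ip{\ba_i}{\phi(\HH_i)\ba_l}|\le\phi(\mu)\Lambda\sqrt n$ for every nonincreasing $\phi:[\mu,L]\to[0,\infty)$.
\end{enumerate}
Moreover, if $B\subseteq[n]$ and $u\ge0$ are deterministic with $|B|Q(u)\to\infty$, then
\begin{equation}\label{count}
\frac{|\{i\in B:g_i\le-u\}|}{|B|Q(u)}\to1\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:curv}. Since $\|\bb-\bb^E\|=o(1)$ and $\Psi^E(0)\le0$, the minimizer of $\Psi^E$ exists, is unique and lies in $K_{E^c}$. It is almost surely nonzero. This gives the bounds on $\HH_i$ in ii).

Let $\mathbf P_{i,t}$ project onto the $t$ lowest eigenvectors of $\HH_i$. The vectors $\bw^i$, $\bw^{il}$, the difference of their normalizations, $\HH_i^{-1}\ba_l$ and $\mathbf P_{i,t}\ba_l$ are independent of $\ba_i$. By a union bound, we may assume that each such vector $\bv$ satisfies
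\begin{equation}\label{gauss}
|\ip{\ba_i}{\bv}|\le C\sqrt{\log n}\,\|\bv\|.
\end{equation}
The matrix $\phi(\HH_i)$ is a nonnegative combination of the $\mathbf P_{i,t}$ with total weight at most $\phi(\mu)$. This proves iii).

\emph{Removing a second column.} Let $\bq=\bp_{[n]\setminus\{i\}}(\bw^i)$. The equation $\A\bq=\bb^i$ gives
\begin{equation}\label{two}
(1-q_l)\nabla\Psi^{il}(\bw^i)=(x_l^*-q_l)\ba_l+q_l\bb^{il}.
\end{equation}
By convexity, this vector has a nonnegative inner product with $\bw^i-\bw^{il}$. If $q_l\ge2x_l^*$, it follows that $\ip{\ba_l}{\bw^i}\le\ip{\ba_l}{\bw^{il}}+C\le C\sqrt{\log n}$. Thus $q_l\le\Lambda/n$ in all cases. Strong convexity and \eqref{two} now give
\begin{equation}\label{close}
\|\bw^i-\bw^{il}\|\le\Lambda/\sqrt n.
\end{equation}

\emph{Restoring column $i$.} Let $\bze=\HH_i^{-1}\ba_i/n$, $\vartheta_i=\ip{\ba_i}{\bze}\in[0,C]$, and $Z_i=Z_{[n]\setminus\{i\}}(\bw^i)\in[c,C]$. We have $\|\bze\|\le C/\sqrt n$, and \eqref{gauss} gives $|\ip{\ba_l}{\bze}|\le\Lambda/\sqrt n$ for $l\ne i$. Let $\gamma$ be the unique solution of
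\begin{equation}\label{scalar}
X_i-\gamma=Z_i^{-1}\exp(\ip{\ba_i}{\bw^i}+\vartheta_i\gamma).
\end{equation}
If $\gamma\ge0$, the left side is at most $X_i$. If $\gamma<0$, the right side is at most $\Lambda$. So $0<X_i-\gamma\le\Lambda$ and $|\gamma|\le\Lambda$.

Put $\bv=\bw^i+\gamma\bze$. Estimate \eqref{taylor} with $\bb'=\bb^i$ gives $\nabla\Psi^i(\bv)=\gamma\ba_i/n+O(\Lambda/n)$. The $i$th entry of $\bp(\bv)$ is $p_i=(1+O(\Lambda/\sqrt n))(X_i-\gamma)/n$. Therefore
\[
\nabla\Psi(\bv)=(1-p_i)\nabla\Psi^i(\bv)+(p_i-x_i^*)\ba_i-p_i\bb^i=O(\Lambda/n).
\]
Also $\Psi(\bv)\le\Psi^i(\bw^i)+o(1)\le1$. Strong convexity on $K$ gives $\|\hat\bw-\bv\|\le\Lambda/n$. Consequently,
\[
\|\hat\bw-\bw^i\|\le\frac{\Lambda}{\sqrt n},\qquad
\frac{\hat X_i}{X_i-\gamma}=1+O\Big(\frac{\Lambda}{\sqrt n}\Big),\qquad
\frac{\hat x_l}{q_l}=1+O\Big(\frac{\Lambda}{\sqrt n}\Big)\quad(l\ne i).
\]
Taking logarithms in \eqref{scalar} proves i). Comparing $\hat\HH=\sum_l\hat x_l\ba_l\ba_l^\top-\bb\bb^\top$ with $\HH_i=\sum_{l\ne i}q_l\ba_l\ba_l^\top-\bb^i(\bb^i)^\top$ proves ii).

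\emph{Counting.} The inner products of $\ba_i$ and $\ba_l$ with $\bw^{il}/\|\bw^{il}\|$ are independent standard normals. By \eqref{gauss}, \eqref{close} and $s\ge c$, they are within $\Lambda/\sqrt n$ of $g_i$ and $g_l$. Since $Q(u)\ge1/n$,
\[
\Pr(g_i\le-u,\ g_l\le-u)\le Q(u-\Lambda/\sqrt n)^2+O(n^{-10})=(1+o(1))Q(u)^2.
\]
Chebyshev's inequality gives \eqref{count}.
\end{proof}

For the rest of the section, fix a constant $M$ such that $B=\{i:1/M\le X_i\le M\}\subseteq S$ has at least $k/2$ elements. Lemma~\ref{lem:loo} i) gives
\begin{equation}\label{low}
\log\hat X_i\le sg_i+C\qquad(i\in B).
\end{equation}

\subsection{Analysis for a fixed regularization parameter}

A large threshold deletes many true atoms at once. A small threshold could still work if each deletion pushed further entries below it. We rule out such a cascade by observing that an entry is always decreasing when it is deleted.

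\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass}, there is $c>0$ such that, with probability tending to one, every accurate monotone run satisfies
\[
\inf_{j\ge0}\|\bx^j-\bx^*\|_1\ge c.
\]
\end{theorem}

\begin{proof}
Let $t\in(0,1/4)$ with $t<\mu$ be a small constant, chosen in the first case below.

\emph{Case 1: $\tau_0\le t/n$.} By (F2), it suffices to prove $|I_J^c|\le\eta n/2$ for every $J$. Assume this for $J-1$. By \eqref{floor} and (F2), the next step deletes at most $\eta n/4$ entries. So (F1) is available for all $j\le J$.

Let $R_j=I_j\setminus I_{j+1}$, $\epsilon_j=y^{j+1}(R_j)$, and $\bxi^j=\sum_{i\in R_j}y_i^{j+1}\bar\ba_i$. Then $\sum_j\epsilon_j\le t$ and $\|\bxi^j\|^2\le Ct^2|R_j|/n$. For $j<J$,
\[
(1-\epsilon_j)\br^{j+1}=(\Id-\alpha_j\mathbf M_j)\br^j-\bxi^j,
\]
where $\mathbf M_j$ is the average of $\nabla^2\Phi_{I_j}$ over the segment from $\bd^j$ to $\bd^{j+1}$. Thus $\mu\Id\preceq\mathbf M_j\preceq L\Id$.

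If $j\ge1$ and $i\in R_j$, then $y_i^{j+1}<\tau_j\le\tau_{j-1}\le x_i^j$. Together with \eqref{descent}, this gives
\[
\alpha_j\ip{\bar\ba_i}{\br^j}>\Phi_{I_j}(\bd^j)-\Phi_{I_j}(\bd^{j+1})\ge0.
\]
Hence $\ip{\bxi^j}{\br^j}\ge0$. Since $(1-z)^2+z^2/2\le1-z/2$ on $[0,1]$, we obtain
\begin{align*}
(1-\epsilon_j)^2\|\br^{j+1}\|^2
&\le\|(\Id-\alpha_j\mathbf M_j)\br^j\|^2+\tfrac12\|\alpha_j\mathbf M_j\br^j\|^2+3\|\bxi^j\|^2\\
&\le(1-\alpha_j\mu/2)\|\br^j\|^2+3\|\bxi^j\|^2.
\end{align*}
Accuracy gives $\|\br^0\|=o(1)$, so $\|\br^1\|^2\le Ct^2+o(1)$. Multiply the last inequality by $\prod_{l<j}(1-\epsilon_l)^2\in[1/2,1]$ and sum over $1\le j<J$. This yields
\begin{equation}\label{energy}
\|\br^J\|^2+\sum_{j<J}\alpha_j\|\br^j\|^2\le Ct^2+o(1).
\end{equation}

We now bound $\Phi_{I_J}(\bd^J)$ from both sides. By convexity, a gradient step lowers the potential by at most $\alpha_j\|\br^j\|^2$. A deletion lowers it by $-\log(1-\epsilon_j)\le2\epsilon_j$. With (F1),
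\[
-2t-\sum_{j<J}\alpha_j\|\br^j\|^2\le\Phi_{I_J}(\bd^J)\le\Phi_{I_J}(0)+\frac{\|\br^J\|^2}{2\mu}\le-x^0(I_J^c)+\frac{\|\br^J\|^2}{2\mu}.
\]
By \eqref{energy}, $x^0(I_J^c)\le Ct+o(1)$. On the other hand, (F2) gives $x^0(I_J^c)\ge\mu(|I_J^c|/n-\eta/4)$. None of these bounds depends on $J$ or on the run. For small $t$, they imply $|I_J^c|\le\eta n/2$ and complete the induction.

\emph{Case 2: $\tau_0>t/n$.} The first step deletes every $i$ with $y_i^1<t/(2n)$. Indeed, if such an entry were kept, the deleted mass would be less than $1/2$, and $x_i^1<t/n$ would contradict \eqref{floor}. Since $\|\br^0\|\le Cn^{-3/2}$, we have $y_i^1=(1+o(1))\hat x_i$ uniformly in $i$. By \eqref{low} and $s\ge c$, there is a constant $u$ such that every $i\in B$ with $g_i\le-u$ is deleted. By \eqref{count}, there are at least $kQ(u)/4$ such indices. Each has true weight at least $1/(Mn)$, which proves the bound for $j\ge1$. For $j=0$, use (F2).
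\end{proof}

\subsection{Analysis for an adaptive regularization parameter}

An adaptive rule can delete one entry at a time and wait for the others to adjust. The next lemma shows that the early deletions barely change the remaining entries, however they are timed.

\begin{lemma}\label{lem:rigid}
On the events of Lemmas~\ref{lem:curv} and~\ref{lem:loo}, we have $y_i^{j+1}=(1+o(1))\hat x_i$, uniformly over all accurate runs, all $j$ with $|I_j^c|\le N:=n^{1/10}$, and all $i\in I_j$.
\end{lemma}

\begin{proof}
We only consider steps with $|I_j^c|\le N$. We repeatedly use the following telescoping bound, also with $\mu/2$ in place of $\mu$:
\begin{equation}\label{tele}
\sum_{t\le j}\alpha_t\prod_{t<t'\le j}(1-\alpha_{t'}\mu)\le1/\mu.
\end{equation}
Define the linearized iteration, with the step sizes and supports of the given run, by
\begin{equation}\label{lin}
\bv^0=0,\qquad \bv^{j+1}=\bv^j-\alpha_j\sum_{l\in I_j}\hat x_l(1+\ip{\bar\ba_l}{\bv^j})\bar\ba_l.
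\end{equation}
The matrix $\sum_{l\in I_j}\hat x_l\bar\ba_l\bar\ba_l^\top$ lies between $\hat x(I_j)\nabla^2\Psi_{I_j}(\hat\bw)\succeq(\mu/2)\Id$ and $\hat\HH\preceq L\Id$. Since $\sum_l\hat x_l\bar\ba_l=0$, the vector $\sum_{l\in I_j}\hat x_l\bar\ba_l$ has norm at most $N\Lambda/\sqrt n$. Hence $\|\bv^{j+1}\|\le N\Lambda/\sqrt n$. We can therefore rewrite \eqref{lin} as
\[
\bv^{j+1}=(\Id-\alpha_j\hat\HH)\bv^j+\alpha_j\sum_{l\notin I_j}\varphi_{lj}\bar\ba_l,\qquad
\varphi_{lj}=\hat x_l(1+\ip{\bar\ba_l}{\bv^j}),\quad|\varphi_{lj}|\le\frac{N\Lambda}{n}.
\]

Fix $i$. For as long as $i\in I_j$, define with the same coefficients
\[
\bu^0=0,\qquad\bu^{j+1}=(\Id-\alpha_j\HH_i)\bu^j+\alpha_j\sum_{l\notin I_j}\varphi_{lj}\ba_l.
\]
Each product $z\mapsto\prod_{t<t'\le j}(1-\alpha_{t'}z)$ is nonnegative and nonincreasing on $[\mu,L]$. Lemma~\ref{lem:loo} iii) and \eqref{tele} give
\[
|\ip{\ba_i}{\bu^{j+1}}|+\|\bu^{j+1}\|\le N^2\Lambda/\sqrt n.
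\]
This uses only the size of the coefficients, so their dependence on $\ba_i$ does not matter. By Lemma~\ref{lem:loo} ii), $\|(\hat\HH-\HH_i)\bu^j\|\le N^2\Lambda/n$. The same bound holds for $\|\sum_{l\notin I_j}\varphi_{lj}\bb\|$. Subtracting the two recursions gives $\|\bv^{j+1}-\bu^{j+1}\|\le N^2\Lambda/n$. Thus
\begin{equation}\label{deloc}
|\ip{\bar\ba_i}{\bv^{j+1}}|\le\epsilon:=N^2\Lambda/\sqrt n\qquad(i\in I_j).
\end{equation}

The supports decrease, so the same bound holds for $\bv^j$ on $I_j$. In particular, $\Phi_{I_j}(\bv^j)\le\epsilon\le1/2$. The sum in \eqref{lin} has norm at most $\Lambda\epsilon$, because $\|\hat\HH\|\le\Lambda$. By \eqref{taylor} and accuracy, it differs from $\nabla\Phi_{I_j}(\bv^j)$ by at most $\Lambda\epsilon^2$. Now (F1) gives
\[
\|\bd^{j+1}-\bv^{j+1}\|\le(1-\alpha_j\mu)\|\bd^j-\bv^j\|+\alpha_j\Lambda\epsilon^2,
\]
so $\|\bd^{j+1}-\bv^{j+1}\|\le N^4\Lambda/n$. With \eqref{deloc}, we get $|\ip{\bar\ba_i}{\bd^{j+1}}|\le\Lambda n^{-1/10}$ for all $i\in I_j$. Since $x^0(I_j)=1-o(1)$, the lemma follows.
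\end{proof}

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass}, with probability tending to one there is $i_0\in S$ with $x_{i_0}^*\ge c/n$ such that every accurate run satisfies, for all $j$,
\[
x_{i_0}^j>0\quad\Longrightarrow\quad\|\bx^j\|_0\ge n-e^{C\sqrt{\log n}}.
\]
No accurate run reaches the support $S$ or converges to $\bx^*$.
\end{theorem}

\begin{proof}
Let $u=\sqrt{2\log n}-1$, so that $|B|Q(u)\to\infty$. By \eqref{count}, some $i_0\in B$ has $g_{i_0}\le-u$. Then \eqref{low} gives $\log\hat X_{i_0}\le-su+C$.

Let $U=\{l:\hat X_l\le2\hat X_{i_0}\}$. For $l\in U$, Lemma~\ref{lem:loo} i) gives
\[
sg_l\le\log\hat X_l+\vartheta_l\hat X_l+C\le-su+C,
\]
so $g_l\le-u+C$. By Markov's inequality, $|U|\le n\log n\cdot Q(u-C)\le\Lambda$ with probability tending to one.

We claim that $I_j^c\subseteq U$ whenever $i_0\in I_j$. This holds for $j=0$. If it holds for $j$ and $i_0\in I_{j+1}$, then every newly deleted $l$ has $y_l^{j+1}\le y_{i_0}^{j+1}$. As $|U|\le n^{1/10}$, Lemma~\ref{lem:rigid} gives $l\in U$. This proves the claim and the first assertion.

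If $i_0$ is deleted, its entry stays zero. If it is never deleted, (F2) keeps all iterates at distance $c$ from $\bx^*$.
\end{proof}

Combining these results with Theorem~\ref{thm:any} i) and the uniqueness above the curve \cite{DT2,ALMT} answers our question.

\begin{corollary}
For weights as in Assumption~\ref{ass} and a sufficiently long initialization, the recovery threshold of the algorithm in \cite{PY} is $\delta=\psi(\rho)$. With probability tending to one, a fixed $\lambda$ recovers $\bx^*$ if $\delta>\psi(\rho)$, and no sequence $\{\lambda_j\}$ does so if $\delta<\psi(\rho)$.
\end{corollary}

\begin{remark}
Since $\|\bx^*\|\le C/\sqrt n$, Theorem~\ref{thm:fixed} also bounds the reconstruction SNR used in \cite{PY} by a constant. The support accuracy table in that paper has $\rho\approx0.04$, where $\psi(\rho)\approx0.143$. Both of its matrix sizes, $50\times300$ and $170\times900$, lie above the curve.
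\end{remark}

\section{An Algorithm That Reintroduces Entries}

Slightly below the curve, the ranking given by $\hat\bx$ is still correct for most indices. Algorithm~\ref{alg} uses this ranking but charges for the small entries instead of deleting them. It is a simplex version of the reweighted methods in \cite{CWB,VL,KXAH}.

\begin{algorithm}[ht]
\caption{Recovery with one reintroduction step}\label{alg}
\begin{algorithmic}
\REQUIRE $\A$, $\bb$ and $k$.
\STATE \textbf{(Initialization)}: Take any $\bx\in P$, for example $\hat\bx$ or a point found by linear programming.
\STATE \textbf{(Sorting step)}: Let $J$ index $k$ largest entries of $\bx$.
\STATE \textbf{(Reintroduction step)}: Return a minimizer of $z(J^c)$ over $\bz\in P$.
\end{algorithmic}
\end{algorithm}

The proof follows the two stages of \cite{KXAH}: the first step finds most of the support, and the second repairs it. To remove the assumption on the weights, we measure the first error against a low quantile of $\bx^*$ itself.

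\begin{theorem}\label{thm:return}
For every $\rho\in(0,1)$ there is $\psi_-(\rho)\in(\rho,\psi(\rho))$ with the following property. Let $\A$ be standard Gaussian, $k/n\to\rho$, and $m/n\to\delta>\psi_-(\rho)$. For all large $n$ and each $\bx^*\in\Delta$ with $\|\bx^*\|_0=k$, Algorithm~\ref{alg} returns $\bx^*$ with probability at least $1-e^{-cn}$, where $c>0$ depends only on $\rho$ and $\delta$.
\end{theorem}

\begin{proof}
Write $\psi=\psi(\rho)$, and let $\kappa$ attain the minimum in \eqref{psi}. Since $\rho<\psi$, we can choose a large $u$ and then a small $\beta\in(0,\rho/2)$ such that
\[
\omega_2:=\sqrt\rho+2u\sqrt{2\beta}+\sqrt{\E(g-u)_+^2}<\sqrt\psi.
\]
Let $B\subset S$ index the $\lfloor\beta n\rfloor$ smallest positive entries of $\bx^*$, and let $a=\max_{i\in B}x_i^*$. Define
\begin{align*}
T_1&=\{\be:\|\be\|=1,\ \be_{S^c}\ge0,\ \1^\top\be=0,\ e_i\ge-\sqrt{2/(\beta n)}\text{ for }i\in B\},\\
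T_2&=\{\be:\|\be\|=1,\ \be_{S^c}\ge0,\ e(S^c)\le2\sqrt{2\beta n}\}.
\end{align*}
For $\be\in T_1$ and $\ell=\sqrt{\psi n}$, we have $2\ell\ip{\bg}{\be}=\ell^2+\sum_i[2(g_i-\kappa)\ell e_i-\ell^2e_i^2]$. Maximizing each term separately gives
\[
2\ell\ip{\bg}{\be}\le\ell^2+\sum_{i\in S}(g_i-\kappa)^2+\sum_{i\notin S}(g_i-\kappa)_+^2-\sum_{i\in B}\big(\kappa-g_i-\sqrt{2\psi/\beta}\big)_+^2.
\]
Thus $\omega(T_1)\le(\omega_1+o(1))\sqrt n$, where
\[
\omega_1=\sqrt\psi-\frac{\beta}{2\sqrt\psi}\,\E\big(\kappa-g-\sqrt{2\psi/\beta}\big)_+^2<\sqrt\psi.
\]
For $\be\in T_2$, we have $\ip{\bg}{\be}\le\|\bg_S\|+u\,e(S^c)+\|(\bg_{S^c}-u\1)_+\|$, so $\omega(T_2)\le(\omega_2+o(1))\sqrt n$. Set $\psi_-=(\max\{\omega_1,\omega_2\})^2$. By \eqref{gordon}, the kernel of $\A$ misses $T_1\cup T_2$ with probability at least $1-e^{-cn}$. We work on this event.

Every $\bx\in P$ satisfies $\|\bx-\bx^*\|<a\sqrt{\beta n/2}$, because otherwise the normalized difference would lie in $T_1$. Pair each $i\in S\setminus J$ with a distinct $l\in J\setminus S$. Since $x_i\le x_l$, we have $x_i^*\le|x_i-x_i^*|+|x_l-x_l^*|$. Hence
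\[
\|\bx^*_{S\setminus J}\|^2\le2\|\bx-\bx^*\|^2<a^2\beta n.
\]
The entries of $\bx^*$ in $S\setminus B$ are at least $a$, so $|J\setminus S|=|S\setminus J|\le2\beta n$.

Suppose that the output $\bz$ differs from $\bx^*$, and let $\be=(\bz-\bx^*)/\|\bz-\bx^*\|$. Then $\A\be=0$, $\be_{S^c}\ge0$ and $e(J^c)\le0$. Therefore
\[
e(S^c)=e(J^c)-e(S\setminus J)+e(J\setminus S)\le2\sqrt{2\beta n}.
\]
So $\be\in T_2$, which is a contradiction.
\end{proof}

\begin{remark}
The value of $k$ need not be known. Since $m>k$, the vector $\bx^*$ is almost surely the unique sparsest point of $P$. One can therefore try all values and keep the sparsest output. The gap $\psi-\psi_-$ given by the proof is very small, and we have not tried to optimize it.
\end{remark}

\section{Conclusion}

We determined what the $\ell_0$ phase of the Bregman gradient method contributes to noiseless recovery. Uniform recovery requires neighborliness, and the Gaussian threshold is the Donoho--Tanner curve, exactly as for the convex initialization. No rule for the regularization parameter changes either statement, while one reintroduction step lowers the Gaussian threshold for all weights. Our negative results concern accurate initializations, and for thresholds that may increase they exclude exact recovery only. It remains open whether the constant error bound extends to such thresholds, whether stopping the initialization early can help, and how far below the curve a weight-independent method can go.

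\end{document}
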